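# HOW FAR AHEAD CAN A ZERO BE CERTIFIED? A NEAR-LINEAR TIME BARRIER FOR EXACT GATED LOW-RANK TRAINING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A zero-gated low-rank slot can be deleted exactly once it is known to stay zero. Existing certificates establish this at a cost almost independent of the horizon, but they refuse many slots. We show that no comparably fast certificate is complete, even for slots whose gate has loss derivative *exactly zero forever*. The setting is anchored gated training in exact arithmetic, without early stopping, under a line search that holds its step until a rejection. We construct one two-output linear regression problem with the following property. Every sound certifier, modeled as a multitape Turing machine, has a checkpoint with such a slot where $\tau$ computation steps certify at most $\tau\log_2^2\tau$ training blocks, for all large $\tau$. No complexity assumption is needed. On the same data, separating a permanently zero derivative from a revival within a binary-encoded horizon is EXPTIME-hard. Conversely, for least squares at zero slack, permanent deletion becomes certifiable whenever training converges to a strict local minimizer at which the slot has a strict margin. Neither condition can be dropped.

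## 1 INTRODUCTION

Deleting part of an optimizer's state is a claim about its future. Anonymous (2027) shows that, in anchored gated low-rank training, one scalar replaces the factors of all slots whose gates remain zero. What is left is to certify that they remain zero. That paper does so with loss budgets, which depend on the horizon $H$ only through one scalar power. Its sharpest nonlinear bound licenses 35 of 118 zero slots in one study and 18 of 77 in another.

How much could a better certificate recover? Replaying $H$ blocks finds every revival, but performs the computation that deletion was meant to make cheaper. One might hope for a fast certificate that at least licenses slots staying far below their threshold. We prove that none exists, even for linear regression and even at the largest margin that a vanishing loss derivative provides.

**Three difficulties for a lower bound.** Gates interact through a symmetric Hessian, so a signal sent forward also returns. Every update must pass a descent test. Finally, the run converges, so any long computation must survive nonlinear errors at a vanishing scale. Our construction keeps its memory in the factor residuals of mostly dormant slots. One active slot produces a clock that directs the signals, and one slowly decaying slot pays for every acceptance test.

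**Contributions.** We give a fixed regression problem whose training simulates a universal machine with constant slowdown (Theorem 2). This yields an unconditional bound on the horizon that a given amount of computation can certify (Theorem 3), together with EXPTIME-hardness and the impossibility of complete permanent licensing (Corollary 4). Proposition 5 identifies a regime in which permanent licenses always become available. The lower bounds hold for all hyperparameters in Assumption 1.

## 2 THE CERTIFICATION PROBLEM

**Slots and objective.** We use the model of Anonymous (2027) with squared loss. Slot $j$ has factors $(a_j,b_j)$ and a gate $\gamma_j\in[0,1]$. With $\Theta$ collecting all factors,

$$W=W_0+s\sum_j\gamma_jb_ja_j^\top,\qquad \mathcal L=\frac{\|XW^\top-Y\|_F^2}{2n},\qquad f=\mathcal L+\frac\mu2\|\Theta-\Theta_w\|^2. \tag{1}$$

Training minimizes $F=f+\lambda\sum_j\gamma_j$ subject to $\|\Theta-\Theta_w\|\le R$. The *forcing* of slot $j$ is $\Phi_j=-\partial_{\gamma_j}\mathcal L$.

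**Blocks and acceptance.** A sweep consists of a factor block followed by a gate block. At inverse step $M$, the factor trial projects $\Theta-\nabla_\Theta f/M$ onto the ball. The gate trial is the Bregman prox of a kernel $h$:

$$h'(\gamma_j^+)=\operatorname{clip}_{[h'(0),h'(1)]}\big(h'(\gamma_j)-(\lambda-\Phi_j)/M\big). \tag{2}$$

A trial with displacement $d$ is accepted if and only if

$$f^+\le f+\langle\nabla f,d\rangle+(1-\nu)MD+a_{\rm sl}\max(1,|f|). \tag{3}$$

Here $D=\|d\|^2/2$ for factors, and $D$ is the summed Bregman distance for gates.

**Assumption 1 (Steady exact execution).** *Arithmetic is exact. The numbers $s,\mu,\lambda,R,M>0$ and $\nu\in(0,1)$ are rational, $a_{\rm sl}\ge0$, and $(1-\nu)M>\mu$. The kernel is strictly convex and $C^1$ on $[0,1]$, with constant rational curvature $L_\delta>0$ on some interval $[0,\delta]$. The controller proposes $M$ in both blocks until a trial is rejected, and does not stop early.*

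This covers monotone backtracking, and controllers that lower the inverse step after acceptance but are already at their floor $M_{\min}=M$. It covers the source's entropy kernel $h_\delta$ with quadratic tails, and its values $\mu=.001$, $\nu=.5$, $M_{\min}=.01$, $\delta=.1$.

**Revival and certifiers.** Fix an instance and a *target* slot whose gate is zero. The target *revives* in the first gate block whose center has $\Phi_{\rm tar}>\lambda$. By Eq. (2), this is exactly when its trials become positive. A horizon $H\in\mathbb N\cup\{\infty\}$ is *safe* if no revival occurs in the next $H$ blocks.

A *certifier* is a deterministic multitape Turing machine. It reads a rational checkpoint $z=(\Theta,\gamma)$, taken at the start of a sweep, and prints horizons in binary, or the symbol $\infty$, as it runs. It is *sound* if it prints only safe horizons. It may be designed for the particular instance.

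## 3 WHAT NO CERTIFICATE CAN ANTICIPATE

**Theorem 2 (One regression problem runs every input).** *Under Assumption 1, let $U$ be a multitape Turing machine. There are a two-output instance of Eq. (1) with rational data and anchors, a target slot, a constant $C_U$, and a polynomial-time map from words $u$ to feasible rational checkpoints $z(u)$ with $O(|u|+1)$ bits and zero target gate, such that:*

*(a) Before the first revival, every trial passes Eq. (3) even without slack, and the iterates are rational and computable from $u$.*

*(b) If $U$ never halts on $u$, the run converges geometrically and $\Phi_{\rm tar}=0$ at every iterate.*

*(c) If $U$ halts after $t$ steps, the target revives no earlier than sweep $t$, and within $C_U(t+|u|+1)$ blocks.*

*A second instance satisfies (a), (c) and the following.*

*(b′) For every $u$, the run converges geometrically to the same strict local minimizer of $F$. If $U$ never halts on $u$, the target never revives.*

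Section 4 describes the construction, and Appendices A–C prove the theorem. In case (b) the target's factors stay at their anchors, so simply erasing the slot would be exact forever.

From now on, $U$ is an efficient universal machine (Hennie & Stearns, 1966; Arora & Barak, 2009, Theorem 1.9). Each multitape machine $\mathcal D$ has a code $\langle\mathcal D\rangle$ such that $U$ halts on $(\langle\mathcal D\rangle,v)$ exactly when $\mathcal D$ halts on $v$. If $\mathcal D$ halts within $t\ge|v|+2$ steps, then $U$ halts within $O_{\mathcal D}(t\log t)$ steps. The two instances are now fixed.

**Theorem 3 (Near-linear barrier).** *For either instance and every sound certifier, there are a checkpoint $z(u)$ and a number $\tau_0$ with these properties. The target never revives, and on the first instance its forcing is identically zero. Yet for every $\tau\ge\tau_0$, all horizons printed in the certifier's first $\tau$ steps are at most $\tau\log_2^2\tau$.*

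*Proof.* Define a machine $\mathcal D$ as follows. On input $v=(\mathsf d,1^{j_0})$, it forms $u=(\mathsf d,v)$ and computes $z(u)$. For $j=j_0,j_0+1,\dots$, it runs the certifier on $z(u)$ for $2^j$ steps. It halts if a horizon of at least $j^22^j/8$ has been printed.

Take $\mathsf d=\langle\mathcal D\rangle$, and suppose that $\mathcal D$ halts at stage $j$. It has then used $O(2^j)$ steps, with a constant independent of $j_0$. So $U$ halts on $u$ in $O(j2^j)$ steps, and the target revives within $O(j2^j)$ blocks by Theorem 2(c). For large $j_0$ this is less than $j^22^j/8$, which contradicts soundness.

Hence $\mathcal D$ never halts, and (b) or (b′) applies. If $2^{j-1}<\tau\le2^j$ with $j\ge j_0\ge2$, every horizon printed by step $\tau$ is below $j^22^j/8\le\tau(j-1)^2\le\tau\log_2^2\tau$. □

**Sharper inequalities cannot close the gap.** Consider a sound test that receives $H$ and takes time $O(H^c)$ on each checkpoint, with $0<c<1$. Applying it to $H=2,4,8,\dots$ gives a certifier. By Theorem 3, on some checkpoint it refuses all sufficiently large such $H$, although the forcing is identically zero. In particular, no upper bound on future forcing computable in this time can guarantee a finite approximation factor, even with an additional additive error of $\lambda$.

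**Corollary 4 (Finite and permanent licenses).**

*(a) On the first instance, given a checkpoint and $H$ in binary, it is EXPTIME-hard to distinguish "$\Phi_{\rm tar}=0$ forever" from "revival within $H$ blocks". For $h=h_\delta$ with rational $\delta$, under the promise that no rejection precedes revival, the problem is EXPTIME-complete.*

*(b) For either instance and every sound certifier, there is a run without revival on which the certifier prints $\infty$ at no checkpoint, even if it is restarted after every sweep. On the first instance, this run has identically zero target forcing.*

*Proof.* (a) A language in EXPTIME has a machine that halts in time $2^{\mathrm{poly}}$ on members and loops otherwise. Theorem 2 turns an input into a checkpoint and a binary horizon in polynomial time, and respects the promise.

For membership, note that the fixed-step block maps are Lipschitz on bounded sets. They can be evaluated to $N$ bits in time polynomial in $N$. Replay with $O(H)$ bits therefore gives the forcing to within $\lambda/4$, up to the first revival or block $H$. Compare it with $\lambda/2$.

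(b) Suppose that every nonhalting $u$ eventually receives a permanent license. Search for a $k$ such that $U$ runs for more than $k+1$ steps on $u$ and the certifier prints $\infty$ at the checkpoint after $k$ sweeps. By Theorem 2(a,c) and soundness, this search is effective and succeeds exactly on nonhalting inputs. But those inputs are not recursively enumerable. □

## 4 COMPUTING WITH DORMANT FACTORS

**A zero remembers when it was positive.** We work near a stationary point $z^*$. One *host* slot, indexed by $0$, has its gate saturated at one. All *working* slots have gate zero and forcing exactly $\lambda$ at $z^*$. Let $x_k$ be their gates after $k$ sweeps, let $\xi_{j,k}$ be the factor deviation of slot $j$ from $z^*$, and put

$$p=1-\mu/M\in(\nu,1),\qquad m=ML_\delta,\qquad r_k=\|z_k-z^*\|.$$

Let $v_j$ be the gradient of $\Phi_j$ in slot $j$'s own factors at $z^*$. Define the *trace* $y_j=\langle v_j,\xi_j\rangle/m$ and the *gain* $w_j=\|v_j\|^2/(Mm)$. Appendix A constructs data for which an accepted sweep is

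$$\begin{aligned}
\xi_{j,k+1}&=p\,\xi_{j,k}+v_jx_{j,k}/M+O(r_k^2),\\
y_{j,k+1}&=p\,y_{j,k}+w_jx_{j,k}+O(r_k^2),\\
\xi_{0,k+1}&=P\xi_{0,k}-Cx_k/M+O(r_k^2),\\
x_{k+1}&=\big[Qx_k+y_{k+1}-C^\top\xi_{0,k+1}/m+O(r_k^2)\big]_+.
\end{aligned}\tag{4}$$

The matrix $Q$ is symmetric, and its off-diagonal entries can be prescribed. The working slots are twelve *clock* gates, one *ballast*, one *alarm*, and the *workers*. Workers comprise registers, twelve references and logic gates. Only the clock columns of $C$ are nonzero. We say that a gate *fires* when it is positive.

**Firing performs arithmetic.** The registers and the reference $\mathrm{ref}_0$ share one gain $w$. The other workers and the ballast share a gain $w'\le w/128$. A *round* is twelve sweeps, and the *phase* is $k\bmod12$. Put

$$\beta=1+w/p\le2,\qquad \rho_k=\rho_0p^k\beta^{\lfloor k/12\rfloor},\qquad \hat x_k=x_k/\rho_k,\qquad \hat y_k=y_k/\rho_k.$$

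Up to remainders, a sweep adds $(w_j/p)\hat x_j$ to $\hat y_j$, and the end of a round divides $\hat y_j$ by $\beta$. A register that fires with external input $I$ has $\hat x=\hat y+I$. Its trace therefore becomes

$$\hat y^+=\beta\hat y+(\beta-1)I. \tag{5}$$

Choose integers $J_1,J_2$ such that $B=\beta^{J_1}\ge5$ and $\iota=\beta/(J_2(\beta-1))\le1/(2B)$. A register may fire at phases $2,5,8,11$, with inputs $I_2=I_5=0$, $I_8=\iota$ and $I_{11}=-\iota$. Over one round its value $V$ changes as follows.

| Instruction | Firing phases | New value |
|---|---|---|
| hold or test | 2 | $V$ |
| shrink | none | $V/\beta$ |
| grow | 2, 5 | $\beta V$ |
| add | 8 | $V+1/J_2$ |
| subtract | 11 | $V-1/J_2$ |

Table 1: Register instructions.

**Registers are stacks.** Replace each tape of $U$ by two stacks over $\{1,2\}$, using fixed-length codes for tape symbols and end markers. Each stack has a bottom letter that is never popped. Following Siegelmann & Sontag (1995), encode the letters $d_0,d_1,\dots$, top first, as $V=\sum_id_iB^{-i}$. Then $V\in[1,3/2]$ or $V\in[2,5/2]$, according to the top letter.

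Pushing $d$ takes $J_1$ shrinks followed by $dJ_2$ additions. Popping takes a test, then $dJ_2$ subtractions, then $J_1$ grows. Insert a hold after every shrink. Registers that are not addressed hold, and the halting state holds forever.

This defines a finite control that simulates each step of $U$ in at least one and at most a constant number of rounds. Let a register's *depth* $\ell_t$ start at $J_1$ times its initial stack length, rise by one at each shrink, and fall by one at each grow. In every round $t$,

$$1/B\le V_t\le5/2,\qquad 0\le\ell_t\le\ell_0+(t+1)/2. \tag{6}$$

**Inhibition performs logic.** At each phase, one *token* gate carries the control state. Tokens at phases 0–4 are labeled by states $q$. Tokens at phases 5–11 are labeled by pairs $(q,c)$, where $c=1$ means that a test found the letter 2.

In Table 2, "NOR of $S$" denotes the input $1-32\sum_{j\in S}\hat x_j$. A constant denotes that multiple of the preceding phase's reference. Each coefficient is multiplied by $\rho_{k+1}/\rho_k$, which is $p\beta$ for a receiver at phase 0 and $p$ otherwise, and is entered symmetrically in $Q$.

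| Receiver | Phase | Normalized input from the preceding phase |
|---|---|---|
| $\mathrm{ref}_0$ | 0 | none |
| $\mathrm{ref}_\phi$ | $\phi=1,\dots,11$ | $(1-w'/w)\,\mathrm{ref}_{\phi-1}$ |
| token $q$ | 0 | NOR of tokens whose successor state is not $q$ |
| token | 1–4, 6–11 | NOR of tokens with a different label |
| token $(q,c)$ | 5 | NOR of $\mathrm{bit}_{1-c}$ and tokens other than $q$ |
| $\mathrm{test}_i$ | 3 | $2\,\mathrm{reg}_i-7/2-32\sum$(tokens not testing register $i$) |
| $\mathrm{bit}_1$ | 4 | $2\sum_i\mathrm{test}_i-1/4$ |
| $\mathrm{bit}_0$ | 4 | NOR of all $\mathrm{test}_i$ |
| $\mathrm{block}_{i,\phi}$ | $\phi-1$ | NOR of tokens under which register $i$ fires at $\phi$ |
| $\mathrm{reg}_i$ | $\phi=2,5,8,11$ | $I_\phi-32\,\mathrm{block}_{i,\phi}$ |

Table 2: Worker wiring. Tokens, tests, bits and blockers are the logic gates.

**A clock directs symmetric weights.** Fix rational rates

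$$p<p_1<\theta_1<\theta<\sqrt p,\qquad \vartheta=(\theta_1+\theta)/2,\qquad \Delta=(\theta-\theta_1)/2. \tag{7}$$

The clock gates $\mathrm{clk}_0,\dots,\mathrm{clk}_{11}$ form a ring. Adjacent gates have weight $\vartheta$, and all other pairs have weight $-1$. The host's factors feed back a delayed inhibition, which prevents a pulse from reversing. Gate $\mathrm{clk}_\phi$ also has weight $-1$ with every worker that is not listed at phase $\phi+1$.

If workers fire only at their listed phases, no reversed edge contributes at a listed phase. For two single-phase workers this is immediate. A register's senders listen at phases $0,3,6,9$, when the register is silent. Its receiver fires at phase 3, to which the register does not listen.

The deviation from $z^*$ will be $O(\theta^k)$, while signals have size at least a constant times $p^k$. Since $\theta^2<p$, the nonlinear errors are summable relative to the signals.

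**Halting becomes visible.** The alarm has weight $-32$ with every token of a nonhalting state. All remaining off-diagonal entries of $Q$ vanish. Halting releases the alarm, whose large gain then carries it to a fixed size. The target reads an input coordinate that only the alarm can excite, so its forcing is exactly zero until the alarm fires.

## 5 WHERE A PERMANENT LICENSE EXISTS

The first instance has a strict margin. The second converges to a strict local minimizer. When both properties hold, the obstruction of Corollary 4(b) disappears.

**Proposition 5 (Eventual permanent license).** *Consider Eq. (1) with rational data and parameters, $a_{\rm sl}=0$, and a kernel with rational strong-convexity modulus $c_h>0$. Allow any controller whose inverse steps are at least a rational $M_{\min}>0$. There is a sound procedure, using rational enclosures of the checkpoint, with the following property. If the run converges to a strict local minimizer $z^*$ with $\Phi_j(z^*)<\lambda$, it licenses slot $j$ forever at every sufficiently late checkpoint with $\gamma_j=0$.*

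*Proof.* Let $\Pi$ be the projection onto the ball, and define

$$S(z)=\Big\|\Pi\Big(\Theta-\frac{\nabla_\Theta f}{M_{\min}}\Big)-\Theta\Big\|+\Big\|\operatorname{clip}_{[0,1]}\Big(\gamma-\frac{\lambda\mathbf 1-\Phi}{c_hM_{\min}}\Big)-\gamma\Big\|.$$

Every trial from $z$ moves by at most $S(z)$. For factors, the projected step length is monotone in the step size (Beck, 2017, Theorem 10.9). For gates, use Eq. (2) and strong convexity.

At a checkpoint $\bar z$, ask whether some $r>0$ satisfies, for all feasible $z$,

$$\|z-\bar z\|\le r,\ \ F(z)\le F(\bar z)\quad\Longrightarrow\quad \|z-\bar z\|+S(z)<r,\ \ \Phi_j(z)<\lambda. \tag{8}$$

At zero slack, prox optimality and Eq. (3) make $F$ nonincreasing. So Eq. (8) keeps the run in the set on its left side and excludes revival. The condition is semialgebraic and, by compactness, open in $\bar z$. Whenever it holds, it can be verified on a small enough rational enclosure (Tarski, 1951).

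For completeness, choose $r$ so that $z^*$ is the unique minimizer among feasible points within distance $2r$. As $\bar z\to z^*$, the set on the left of Eq. (8) shrinks to $\{z^*\}$. Since $S$ is continuous and $S(z^*)=0$, the condition eventually holds. □

Theorem 2 allows $a_{\rm sl}=0$ and $h=h_\delta$. Corollary 4(b) therefore shows that neither the minimizer condition nor the margin condition can be removed.

## 6 WHAT THE BARRIER COVERS

The results concern the exact recurrence in the worst case. The data are engineered and badly conditioned, and the computation takes place at geometrically shrinking scales. A stopping tolerance or fixed-precision arithmetic would end it. The step also exceeds the reciprocal curvature in some directions, although every trial before revival passes Eq. (3). Whether the barrier survives uniformly small steps is left open. So is the polynomial gap between Theorem 3 and the bit cost of replay.

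**Related guarantees and conclusion.** Gap safe rules certify zeros of a convex *solution* and tighten as the solver converges (Ndiaye et al., 2017). Proposition 5 is a counterpart for nonconvex *trajectories*. It is an effective form of the classical capture argument (Bertsekas, 1999).

The simplex method and online gradient descent can encode polynomial-space computations (Fearnley & Savani, 2015; Chatziafratis et al., 2019). Finding an approximate stationary point is complete for PPAD ∩ PLS (Fearnley et al., 2023). Those reductions use growing instances, and the resulting time bounds are conditional.

The closest constructions concern symmetric neural networks, and we borrow from them the idea of a dominant clock that directs symmetric weights (Orponen, 1996). Families of continuous-time symmetric networks simulate polynomial space (Šíma & Orponen, 2003). Finite analog symmetric networks are universal when given an external clock (Šíma et al., 2000). The diagonal argument in Theorem 3 follows the time hierarchy theorem (Hartmanis & Stearns, 1965).

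Here the clock, the memory and the acceptance margin all come from one fixed least-squares problem under the source's own update rule. The slowdown is constant, and the target has no forcing at all before halting. These last two properties give the quantitative conclusion: in the worst case, licensing $H$ blocks takes nearly $H$ steps, even for a slot with zero loss derivative.

## AI USE STATEMENT

An AI system produced the results and the text. The proofs have not been machine-checked, and no experiments are reported.

## A DATA, ANCHORS, AND THE LOCAL RECURRENCE

All parameters chosen below are rational. Take $W_0=0$, and absorb $s$ into $X$.

**Factors and loss.** Let $o_1,o_2$ be the output basis. The input coordinates are $e_*,e_0,e_\dagger$, one coordinate $e_j$ for each clock gate, and auxiliary coordinates that will contain vectors $\tilde a_j$. Let $\Sigma$ be diagonal, with entry $\Sigma_c$ on the clock coordinates and $\sigma^2$ elsewhere. Put $\chi_j=1$ for clock gates and $\chi_j=0$ otherwise. At $z^*$, set

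$$\begin{aligned}
b_0&=\omega_0o_2,& a_0&=\frac{2\lambda}{g\omega_0}e_0,\\
b_j&=\omega_j(o_1+\chi_jo_2),& a_j&=\frac1{\omega_j}\Big(\frac\lambda ge_*+\chi_j\varrho e_j+\mathbf 1_{j=\rm al}\,e_\dagger+\frac{\tilde a_j}\sigma\Big),\\
b_{\rm tar}&=o_1,& a_{\rm tar}&=-Ke_\dagger/\sigma^2.
\end{aligned}\tag{9}$$

Thus $W^*=b_0a_0^\top$. Let $G^*=-g(o_1e_*^\top+o_2e_0^\top)$.

Every positive rational is a sum of four rational squares. Four samples per coordinate therefore give a rational $X$ with $X^\top X/n=\Sigma$. With $Y=X(W^*-G^*\Sigma^{-1})^\top$,

$$\nabla_W\mathcal L=G^*+(W-W^*)\Sigma,\qquad \Phi_j=-b_j^\top(\nabla_W\mathcal L)a_j.$$

At $z^*$, the forcing is $2\lambda$ for the host, $\lambda$ for working slots, and $0$ for the target. For working slots,

$$v_j=(-G^{*\top}b_j,-G^*a_j),\qquad w_j=\frac{(1+\chi_j)g^2\omega_j^2+\lambda^2/\omega_j^2}{Mm}.$$

Put $v_0=(g\omega_0e_0,\,2\lambda o_2/\omega_0)$. Anchor the host at $(a_0,b_0)-v_0/\mu$, and every other slot at its value in Eq. (9). Then $\nabla_\Theta f(z^*)=0$.

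**Order of choices.**

1. Choose $\eta\in(0,p)$ with $3\sum_{l\ge2}\eta^{l-1}\theta_1^{-l}\le\Delta/5$.

2. Give the registers and $\mathrm{ref}_0$ one scale $\omega$. Give all other working slots, except the alarm, one scale $\omega'$. Take $\omega_0$ and $\omega$ large, then $\omega'$ large, then $g$ small. This ensures that
$$\|v_0\|<\mu R,\qquad g<M(p_1-p),\qquad w\le\min\{p,\ \theta_1-p,\ \Delta(1-p/\theta_1)/5\},$$
that all gains at scale $\omega'$ are at most $w/128$, and that
$$h_{\rm bal}:=1-\theta+\frac{\theta w'}{\theta-p}<1-\nu.$$
Now $\beta$, the finite control and the off-diagonal part of $Q$ are fixed.

3. Put $\Sigma_c=M(p+\eta)/\omega_0^2$. Choose $\varrho$ so that $\kappa=(\omega_0\Sigma_c\varrho)^2/(Mm)$ satisfies $2\le\kappa\eta\le3$.

4. Set $Q_{\rm bal,bal}=1-h_{\rm bal}$ and $Q_{\rm al,al}=(1+\nu)/2$. Set all other diagonal entries to $-\Gamma$, with $\Gamma\ge\kappa+1$ large. Then take $\sigma$ small.

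The remaining constants $c_2,c_1,\omega_{\rm al},K,\varepsilon_0$ are chosen later, in that order. None depends on $u$.

**Realizing $Q$.** The Hessian of $f$ in the working gates has entries

$$(b_i^\top b_j)(a_i^\top\Sigma a_j)=(1+\chi_i\chi_j)\Big[\frac{\sigma^2\lambda^2}{g^2}+\mathbf 1_{i=j}\big(\chi_j\varrho^2\Sigma_c+\mathbf 1_{j=\rm al}\sigma^2\big)+\langle\tilde a_i,\tilde a_j\rangle\Big].$$

Equating this with $m(I-Q)$ prescribes a rational Gram matrix for the $\tilde a_j$. At $\sigma=0$, its ballast–alarm block is positive diagonal, and its other diagonal entries grow with $\Gamma$. It is therefore positive definite for large $\Gamma$ and small $\sigma$. An $LDL^\top$ decomposition and sums of four squares give rational vectors $\tilde a_j$, whose norms stay bounded as $\sigma\to0$. None of this depends on $\omega_{\rm al}$.

**Factor and mixed derivatives.** At $z^*$, the factor Hessian is block diagonal by slots. It equals $\mu I$ on each slot with zero gate. On the host, its quadratic form at $(a,b)$ is

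$$\mu(\|a\|^2+\|b\|^2)+\|(b_0a^\top+ba_0^\top)\Sigma^{1/2}\|_F^2+2b^\top G^*a.$$

Write this Hessian as $M(I-P)$. The clock coordinates of $a$ decouple, and $P=-\eta I$ on them. On their complement,

$$\|P-pI\|\le\big(g+\sigma^2(\|a_0\|^2+\|b_0\|^2)\big)/M\le p_1-p$$

for small $\sigma$. Hence $\|P\|\le p_1$.

The mixed derivative of $f$ in working gate $j$ is $-v_j$ on its own factors. It vanishes on the factors of other zero-gated slots. On the host it is

$$C_j=\big((b_j^\top b_0)\Sigma a_j,\ (a_0^\top\Sigma a_j)b_j\big)=\chi_j\omega_0\big(\varrho\Sigma_ce_j+\sigma^2(\lambda/g)e_*+\sigma\tilde a_j,\ 0\big).$$

So, on clock gates and for small $\sigma$,

$$\frac{C^\top P^lC}{Mm}=\kappa(-\eta)^lI+E_l,\qquad \|E_l\|=O(\sigma^2p_1^l),\qquad \sum_{l\ge0}\|E_l\|\theta_1^{-l}\le\Delta/5. \tag{10}$$

**The free run.** The *free run* omits the target and commits every trial at inverse step $M$. Near $z^*$, the ball is inactive and the host gate stays at one. For working gates, Eq. (2) becomes $x_j^+=[x_j-(\lambda-\Phi_j)/m]_+$. This map sends rational points to rational points. Taylor expansion with the derivatives above gives Eq. (4).

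## B THE FREE RUN SIMULATES THE MACHINE

**The checkpoint.** Let $\ell_*=O(|u|+1)$ be the largest initial depth. Put

$$\varepsilon=\varepsilon_0\beta^{-\ell_*},\qquad \alpha_0=c_1\varepsilon,\qquad \rho_0=c_2\alpha_0,\qquad 0<c_1\le1,\quad 0<c_2\le1/4.$$

The nonzero working gates are $\mathrm{clk}_0$ at $\alpha_0$, the ballast at $\varepsilon$, and both $\mathrm{ref}_0$ and the initial token at $\rho_0$. The nonzero traces are

$$y_{\mathrm{ref}_0}=y_{\rm al}=\rho_0,\qquad y_{\mathrm{ref}_\phi}=\frac{w'}w\rho_0\ \ (\phi\ge1),\qquad y_{\mathrm{reg}_i}=V_{i,0}\,\rho_0,\qquad y_{\rm bal}=\frac{w'\varepsilon}{\theta-p}.$$

Realize them by $\xi_j=my_jv_j/\|v_j\|^2$. Let $x_{-1}$ have the single nonzero entry $\alpha_{-1}=\alpha_0$ at $\mathrm{clk}_{11}$, and set $\xi_{0,0}=-Cx_{-1}/M$. The target sits at its anchor with zero gate. This defines $z(u)$, with the stated size and running time.

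Let $k_0\le\infty$ be the first time that a halting token is prescribed. Write $A_k=x_{{\rm al},k}$, and let $k_*\le\infty$ be the first time with $A_k>\varepsilon\theta^k$. Implied constants below do not depend on $k$, $u$ or $\varepsilon$.

**Lemma 6 (Simulation).** *Take $c_2$ small. For any $c_1$ and $\omega_{\rm al}$, and all sufficiently small $\varepsilon_0$, the following hold at every finite $k\le k_*$.*

*(i) The only positive clock gate is $\mathrm{clk}_{k\bmod12}$. Its value $\alpha_k$ satisfies $\theta_1\le\alpha_k/\alpha_{k-1}\le\theta$ for $k\ge1$.*

*(ii) Exactly the workers prescribed by Section 4 are positive. All are at most $4\rho_k$, and positive logic gates are at least $\rho_k/4$.*

*(iii) $(x_{\rm bal},y_{\rm bal})_k=\varepsilon\theta^k\big[(1,\,w'/(\theta-p))+O(\varepsilon)\big]$.*

*(iv) $A_k=0$ if $k\le k_0$.*

*Proof.* The claims hold at time 0. Assume them through some $k<k_*$. We prove them at $k+1$.

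*Remainders.* For $l\le k$, all working gates are at most $2\varepsilon\theta^l$. The factor recurrences in Eq. (4) have linear part of norm at most $p_1<\theta$. For small $\varepsilon$, induction on $l$ therefore gives $r_l=O(\varepsilon\theta^l)$. Each remainder is $O(\varepsilon^2\theta^{2l})$. Since $\theta^2<p$, the accumulated remainder is $O(\varepsilon^2p^k)$ in a trace and $O(\varepsilon^2p_1^k)$ in the host. Divided by $\rho_l$, a remainder in round $t$ is $O(\varepsilon\beta^{-t})$. Also $\rho_k\le c_2\alpha_k$, because $p\beta\le\theta_1$.

*Clock.* Solve the host recurrence and use Eq. (10). The vector of clock inputs, before clipping, is

$$(Q_{\rm clk}+\kappa I)x^{\rm clk}_k-\kappa\eta\,x^{\rm clk}_{k-1}+\text{error}.$$

The error has five parts: the terms $\kappa(-\eta)^l$ with $l\ge2$, the terms $E_l$, the clock traces, the workers, and the remainders. Since $\alpha_{k-l}\le\theta_1^{-l}\alpha_k$, Appendix A bounds each of the first three by $\Delta\alpha_k/5$ in every coordinate. Small $c_2$ and small $\varepsilon_0$ do the same for the last two.

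The main term is $\vartheta\alpha_k$ at the next gate in the ring. At the previous gate it is $\vartheta\alpha_k-\kappa\eta\alpha_{k-1}\le-\alpha_k$. At the current gate it is $(\kappa-\Gamma)\alpha_k\le-\alpha_k$. Elsewhere it is $-\alpha_k$. This proves (i).

*References.* Let $\psi_t$ be the normalized trace of $\mathrm{ref}_0$ at time $12t$. By Eq. (5), $\psi_{t+1}-\psi_t=O(\varepsilon\beta^{-t})$. Hence $\psi_t=1+O(\varepsilon)$. We claim that each reference fires in round $t$ with

$$\hat x_{\mathrm{ref}_\phi}=\psi_t+O(\varepsilon\beta^{-3t/4}). \tag{11}$$

This holds for $\phi=0$. Suppose that it holds for $\phi-1$. Let $T_t=\hat y_{\mathrm{ref}_\phi}-(w'/w)\psi_t$ at the firing time of $\mathrm{ref}_\phi$. Then $\hat x_{\mathrm{ref}_\phi}=\psi_t+T_t+O(\varepsilon\beta^{-3t/4})$, and

$$T_{t+1}=\frac{1+w'/p}{\beta}\,T_t+O(\varepsilon\beta^{-3t/4}),\qquad T_0=O(\varepsilon).$$

Because $w'\le w/128$ and $\beta\le2$, we have $1+w'/p<\beta^{1/4}$. So $T_t=O(\varepsilon\beta^{-3t/4})$, which proves Eq. (11). In particular, additions and subtractions use the same unit up to a geometrically vanishing error.

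*Registers.* Let $Z_t=\hat y_{\mathrm{reg},12t}-\psi_tV_t$, so that $Z_0=0$. In every completed round, Eqs. (5) and (11) give

$$Z_{t+1}=\beta^{\ell_t-\ell_{t+1}}Z_t+O(\varepsilon\beta^{-3t/4}).$$

The multipliers telescope. By Eq. (6),

$$|Z_t|\le O(\varepsilon)\sum_{i<t}\beta^{-3i/4}\beta^{\ell_{i+1}-\ell_t}\le O(\varepsilon\beta^{\ell_*})\sum_{i\ge0}\beta^{-i/4}=O(\varepsilon_0). \tag{12}$$

The same accuracy holds within the current round, which contains at most two firings. At an unblocked phase, the normalized input including the trace is at least $1/B-\iota-O(\varepsilon_0)>0$. It is at most $5/2+\iota+O(\varepsilon_0)<4$. The normalized trace never exceeds $5+O(\varepsilon_0)$, while a positive blocker contributes at most $-8$. So the register is zero at a blocked phase.

*Logic.* A logic gate fires at most once per round, with $\hat x\le4$. Its normalized trace therefore has absolute value at most

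$$\frac{4w'}p\cdot\frac\beta{\beta-1}+O(\varepsilon)\le\frac1{16}+O(\varepsilon).$$

At its listed phase, its input is thus within $1/8$ of the value in Table 2, evaluated with exact references and registers.

- A NOR gate lies in $[7/8,9/8]$ if all its inputs vanish, and is zero otherwise.
- A test lies in $[3/8,13/8]$ if it is enabled and the top letter is 2, and is zero otherwise.
- Accordingly, $\mathrm{bit}_1$ lies in $[3/8,25/8]$ or is zero.

The alarm adds only a nonpositive input to nonhalting tokens, at times when they should be zero anyway.

At an unlisted phase, any worker receives $-\alpha_k$ from the clock. Its other inputs sum to at most $C'\rho_k\le C'c_2\alpha_k$, where $C'$ depends only on $Q$. For small $c_2$ it stays zero. This proves (ii).

*Ballast and alarm.* The linear map on $(x_{\rm bal},y_{\rm bal})$ is

$$\begin{pmatrix}1-h_{\rm bal}+w'&p\\ w'&p\end{pmatrix}.$$

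It is nonnegative and has the positive eigenvector $(1,w'/(\theta-p))$ with eigenvalue $\theta$. Its norm in the corresponding weighted maximum norm is therefore $\theta$. Summing the remainders proves (iii).

For $k<k_0$, the alarm's trace is $\rho_0p^{k+1}(1+O(\varepsilon))\le2\rho_k$, while the current token contributes at most $-8\rho_k$. This proves (iv). □

## C ACCEPTANCE, REVIVAL, AND THE SECOND INSTANCE

**An acceptance criterion.** Split a block displacement $d$ into its part $d'$ on the ballast and alarm, and the rest $d''$. Divide the factor Hessian at $z^*$ by $M$, and the gate Hessian by $m$. Neither matrix depends on $\omega_{\rm al}$. On the coordinates of $d'$, both are diagonal, with entries among $\mu/M$, $h_{\rm bal}$ and $(1-\nu)/2$. All three are below $1-\nu$.

The Taylor remainder of $f$ differs from its quadratic part by $O(r_k)\|d\|^2$, and $MD=m\|d\|^2/2$ for gate blocks. Hence there is $c_3>0$, independent of $\omega_{\rm al}$, such that for sufficiently small $r_k$,

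$$\|d''\|\le c_3\|d'\|\quad\Longrightarrow\quad\text{Eq. (3) holds without slack.} \tag{13}$$

For $k<k_*$, Lemma 6(iii) shows that the ballast's gate and trace both change by at least a fixed multiple of $\varepsilon\theta^k$. So $\|d'\|$ is at least such a multiple in both blocks. By Eq. (4), once $\varepsilon_0$ is small, the host, clock and workers deviate from $z^*$ by at most $C''c_1\varepsilon\theta^k$, where $C''$ is independent of $c_1$ and $\omega_{\rm al}$. Fix $c_1$ small enough that Eq. (13) applies in all these sweeps.

**If the machine never halts.** Then $A_k=0$ for all $k$, so $k_*=\infty$ and $r_k=O(\varepsilon\theta^k)$.

Apart from the alarm and the target, no input factor or anchor has an $e_\dagger$ component initially. While this persists and both of those gates are zero, we have $We_\dagger=0$, and hence $(\nabla_W\mathcal L)e_\dagger=0$. No factor step can then create such a component. By induction,

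$$\Phi_{\rm tar}=K\,o_1^\top We_\dagger=0$$

at every iterate. The target never moves, and the free run is the actual run. This proves (b). For a halting input, the same argument excludes revival through time $k_0$.

**If the machine halts, the alarm grows.** For $k\le k_*$, we have $y_{{\rm al},k}\ge\rho_0p^k/2$, which dominates the remainders. After $k_0$, no positive gate inhibits the alarm. So $A_k\ge y_{{\rm al},k}/2$ for $k_0<k\le k_*$. If $w_{\rm al}\ge4$, the trace then at least doubles in every sweep from $k_0+1$ until $k_*$. Hence $k_*=O(k_0+1)$.

Beyond $k_*$ the simulation is no longer needed. Let $N_k$ be the norm of the deviation of all slots other than the alarm. Eq. (4) and Lemma 6 give a constant $L\ge1$, independent of $\omega_{\rm al}$, such that $N_k\le L\varepsilon\theta^k$ for $k\le k_*$ and, near $z^*$,

$$N_{k+1}\le L(N_k+A_k)+O(r_k^2),\qquad A_{k+1}\ge y_{{\rm al},k+1}-LN_k-O(r_k^2). \tag{14}$$

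Put $L_1=2+L^2/\theta$. At $k=k_*$, these bounds imply

$$N_k\le L_1A_k,\qquad 0\le y_{{\rm al},k}\le L_1A_k,\qquad \|\xi_{{\rm al},k}\|\le L_2A_k, \tag{15}$$

for some constant $L_2\ge\|v_{\rm al}\|/M+1$ that may depend on $\omega_{\rm al}$.

Under Eq. (15), $r_k=O(A_k)$. So there is a level $\bar A>0$, independent of $\varepsilon$, such that for $A_k\le\bar A$ all local formulas apply and each remainder is at most $A_k$. If $w_{\rm al}$ is large in terms of $L$ and $L_1$, then

$$\begin{aligned}
y_{{\rm al},k+1}&\ge(w_{\rm al}-1)A_k,\\
A_{k+1}&\ge(w_{\rm al}-LL_1-2)A_k\ge w_{\rm al}A_k/2,\\
N_{k+1}&\le(LL_1+L+1)A_k\le A_{k+1},\\
y_{{\rm al},k+1}&\le A_{k+1}+(LL_1+1)A_k\le2A_{k+1},\\
\|\xi_{{\rm al},k+1}\|&\le2L_2A_k\le L_2A_{k+1}.
\end{aligned}$$

Thus Eq. (15) persists, and $A_k$ at least doubles.

These sweeps are also accepted. The alarm's gate moves by at least $(w_{\rm al}/2-1)A_k$. Its trace moves by at least $w_{\rm al}A_k/2$, so its factors move by at least $\frac12\sqrt{w_{\rm al}m/M}\,A_k$. On the other hand,

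$$\|d''\|\le N_k+N_{k+1}\le(L_1+LL_1+L+1)A_k.$$

Choose $\omega_{\rm al}$ small, so that $w_{\rm al}$ meets the preceding requirements and Eq. (13) applies.

**The target revives.** By Eq. (9), at the gate center of the sweep leaving $z_k$,

$$\Phi_{\rm tar}=K\,o_1^\top We_\dagger=K\big(A_k+O(r_k^2)\big).$$

After decreasing $\bar A$, this is at least $KA_k/2$ whenever Eq. (15) holds and $A_k\le\bar A$. In that range we also have $A_{k+1}\le\Lambda A_k$ for some constant $\Lambda>1$. Fix $K\ge2\lambda\Lambda/\bar A$. Finally, take $\varepsilon_0$ small enough for all earlier estimates and for $A_{k_*}\le\bar A$.

The first $k\ge k_*$ with $A_k>\bar A/\Lambda$ satisfies $A_k\le\bar A$, and therefore $\Phi_{\rm tar}>\lambda$. Since $A_{k_*}>\varepsilon\theta^{k_*}$ and the alarm doubles, this time is

$$O\big(k_*+\log(1/\varepsilon)\big)=O(k_0+|u|+1).$$

The actual run agrees with the free run until its first revival, so it revives by this time. If $U$ halts after $t$ steps, then $12t\le k_0=O(t+1)$. This proves (a) and (c).

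**The second instance.** Omit the alarm and the previous target. Designate the phase-0 halting token as the new target. Lemma 6 and Eq. (13) now apply at all times, for every $u$. So every trial is accepted and the run converges geometrically to $z^*$. The new target first becomes positive at $k_0$, if ever. (We may assume that the initial state is not the halting state.)

It remains to show that $z^*$ is a strict local minimizer. The derivative of $F$ in the host gate is $-\lambda$, at that gate's upper bound. All other first derivatives vanish. It therefore suffices that the Hessian in the other variables be positive definite.

The factor block is at least $M(1-p_1)I$. In its Schur complement, the ballast decouples, with entry

$$m\Big(h_{\rm bal}-\frac{w'}{1-p}\Big)>0,$$

because $\theta/(\theta-p)>1/(1-p)$. The remaining block is $m(1+\Gamma)I$ minus a matrix that is bounded independently of $\Gamma$ once $\sigma$ is small. Taking $\Gamma$ large in step 4 of Appendix A makes it positive definite. This proves (b′) and completes the proof of Theorem 2. □
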